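# Multiagent Reinforcement Learning: Restarting Replicator Dynamics from Its Time Average Performs Backward Induction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Akchurina's Nash-DE algorithm runs the replicator dynamics of a stochastic game, averages the trajectory, and starts again from the average. We determine what the restarts achieve. In zero-sum games with $H$ stages, $H$ runs whose lengths are fixed in advance reach any given accuracy, and $H-1$ runs do not. With runs of any constant length, the algorithm converges geometrically to an exact Nash equilibrium in every finite-horizon networked zero-sum game, and on an open set of general-sum discounted games. A single loop in the state graph can destroy convergence, even in a zero-sum game.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning; I.2.11 [Artificial Intelligence]: Multiagent systems

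**General Terms:** Algorithms, Theory

**Keywords:** stochastic games, replicator dynamics, time averages, restarts

## 1. INTRODUCTION

Agents that learn simultaneously often circle around an equilibrium without approaching it. In zero-sum matrix games the classical remedy is to average over time [11]. In a stochastic game, however, the payoffs at one state contain the values of other states, and these oscillate too. Akchurina [1] extended replicator dynamics to this setting. She showed that the average is an approximate equilibrium if, among other conditions, certain covariances along the trajectory are small. Her algorithm Nash-DE then restarts from the average, because in experiments a better starting point satisfied these conditions more accurately. What does a restart accomplish? Could one long run do the same, and if not, how many runs are needed?

Several related facts are known. Without restarts the dynamics preserve a weighted volume, so no fully mixed equilibrium is asymptotically stable [10]. Their discrete version, independent natural policy gradient, was observed to be slow in a two-stage game [17]. Time averages of learning dynamics can fail when payoffs are varied periodically from outside [7]. Restarting from the average gives linear convergence of Euclidean methods for linear programming [2]. Other algorithms converge linearly in zero-sum matrix games without a uniqueness assumption [13] and in two-player zero-sum stochastic games [15]. For finite-horizon networked zero-sum games [14], the best last-iterate guarantee we know is $\widetilde O(1/\varepsilon)$ iterations, using optimism, entropy regularization and smoothed value updates [12]; see [5] for two players. We know of no unconditional convergence theorem for Nash-DE.

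We show that each run solves one more stage of the game, and in the worst case only one. Thus $H$ runs suffice for $H$ stages (Theorem 1), and for every $H$ they are necessary (Theorem 2). For the lower bound we construct games in which the oscillation of one stage holds all earlier stages exactly still, away from equilibrium.

Runs of any constant length reach accuracy $\varepsilon$ in time $O(\log(1/\varepsilon))$, with a game-dependent constant, in every finite-horizon networked zero-sum game (Theorem 3). This requires no uniqueness, optimism, regularization or smoothing. Global convergence extends to an open set of general-sum games (Theorem 4), but fails in rock-paper-scissors with replayed ties (Theorem 5).

Section 2 gives definitions and two lemmas. Section 3 determines the number of runs, Section 4 treats runs of constant length, and Section 5 gives the counterexample. Section 6 discusses the assumptions of [1] and the limits of our results.

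## 2. PRELIMINARIES

*Definition 1.* An $n$-player discounted stochastic game has finitely many states, finite action sets at each state, rewards $|r^k|\le R$, transitions $p$ and discount factor $\gamma$. For a stationary profile $x$, let $v^k_s(x)$ be the value of state $s$ to player $k$. The profile is an *$\varepsilon$-equilibrium* if no player can raise her value at any state by more than $\varepsilon$. The *stage game* $G_s(x)$ has payoffs
$$r^k(s,\cdot)+\gamma\sum_{s'}p(s'|s,\cdot)\,v^k_{s'}(x).$$

*Definition 2.* The game has *depth $H$* if its states form layers $S_0,\dots,S_H$ and, for $h\ge1$, play moves from $S_h$ to lower layers. The layer $S_0$ consists of an absorbing *terminal* state with no choices and zero rewards.

A profile $x$ is a Nash equilibrium exactly when every $x_s$ is an equilibrium of $G_s(x)$ [8]. In depth $H$, if every $x_s$ is an $\varepsilon$-equilibrium of $G_s(x)$, backward induction shows that $x$ is an $H\varepsilon$-equilibrium.

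*Definition 3.* A one-shot game is *zero-sum polymatrix* if the payoffs sum to zero and each player's payoff is a sum of terms depending on her own action and one other player's action. A stochastic game is *networked zero-sum* if every $G_s(x)$ is zero-sum polymatrix.

This class contains all two-player zero-sum games and the games of [12, 14].

*Definition 4.* A *run* of length $T$ is a solution on $[0,T]$ of the system of [1],
$$\dot x^k_{sa}=x^k_{sa}\,\alpha^k_{sa}(x).\tag{1}$$
Here the *advantage* $\alpha^k_{sa}(x)$ is the payoff of action $a$ against $x_s$ in $G_s(x)$, minus $v^k_s(x)$. *Nash-DE* with lengths $T_1,T_2,\dots$ starts at the uniform profile $y_0$. Its $j$th run starts at $y_{j-1}$ and produces $y_j=\frac1{T_j}\int_0^{T_j}x(t)\,dt$.

We assume a known model and exact integration. Multiplying the rewards by a constant multiplies the speed of (1) by that constant. Actions with identical stage payoffs can be merged, and merging commutes with runs and averages. Hence **any fully mixed rational starting profile can be made uniform** by replacing actions with suitable numbers of copies.

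### 2.1 Useful Lemmas

Fix a zero-sum polymatrix game $G$, and let $X$ be its set of mixed profiles. The index $a$ ranges over the actions of all players. The payoff of $a$ is $(Mx)_a$ for a matrix $M$, and $\alpha_a(x)$ denotes its advantage. Since $x^\top Mx=0$ on $X$, polarization gives
$$\langle z,\alpha(x)\rangle=z^\top Mx=-x^\top Mz=-\langle x,\alpha(z)\rangle .$$
Put
$$\operatorname{gap}(x)=\max_{z\in X}\langle z,\alpha(x)\rangle,\qquad D(z,x)=\sum_a z_a\ln(z_a/x_a).$$
The gap is the sum of the players' largest advantages.

A *$\delta$-perturbed run* is a fully mixed path in $X$ with $\dot x_a=x_a(\alpha_a(x)+d_a(t))$ and $|d_a|\le\delta$. Along it,
$$\frac{d}{dt}D(z,x)=-z^\top Mx-\langle z,d\rangle=\langle x,\alpha(z)\rangle-\langle z,d\rangle.\tag{2}$$

LEMMA 1. *Let $\bar x$ be the average of a $\delta$-perturbed run of length $T$, and let $\ell=\max_a\ln(1/x_a(0))$. Then:*

1. *$\operatorname{gap}(\bar x)\le n\ell/T+n\delta$.*
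2. *For every $z\in X$, both $D(z,x(t))$ and $D(z,\bar x)$ are at most $D(z,x(0))+T(\operatorname{gap}(z)+n\delta)$.*

PROOF. For part 1, integrate the first form of (2) and use $D\ge0$ and $D(z,x(0))\le n\ell$. For part 2, integrate the second form and use convexity of $D(z,\cdot)$. □

Tucker's theorem [16] states that every skew-symmetric matrix $W$ admits a probability vector $\pi$ with $W\pi\le0$ and $\pi-W\pi>0$. Apply it to $W=(u^\top Mu')$, indexed by the vertices of $X$. Then $z^\circ=\sum_u\pi_uu$ is an equilibrium. An action with zero advantage at $z^\circ$ can be completed to a vertex $u$ with $(W\pi)_u=0$, so it belongs to the support $B$ of $z^\circ$. Thus $\alpha_a(z^\circ)<0$ for $a\notin B$. Define
$$e(x)=\max_{a\in B}|\alpha_a(x)|,\qquad \mu(x)=\sum_{a\notin B}x_a,\qquad \varphi(\lambda)=\frac1T\int_0^T\exp(\lambda t)\,dt.$$
We have $\varphi(\lambda)>1$ for $\lambda>0$, and $|\varphi(\lambda)|<1$ for nonzero $\lambda$ with $\operatorname{Re}\lambda\le0$.

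LEMMA 2. *Fix $T>0$. Let $y_{j+1}$ be the average of a $\delta_j$-perturbed run of length $T$ from $y_j$, where $\delta_j\le1$. Write $e_j=e(y_j)$ and $\mu_j=\mu(y_j)$. There are $c,C>0$, depending only on $G$ and $T$, such that*
$$D(z^\circ,y_{j+1})\le D(z^\circ,y_j)-c(e_j^2+\mu_j)+C\delta_j.\tag{3}$$
*If $\delta_j$ decays geometrically, the runs converge geometrically, uniformly in $t$, to a Nash equilibrium of $G$.*

PROOF. *One run.* Each coordinate changes by a bounded factor during a run, so $c\mu_j\le\mu(x(t))\le C\mu_j$. Also $|\dot x|\le C(e(x)+\mu(x)+\delta_j)$, and $e$ is Lipschitz. Gronwall's inequality gives
$$e(x(t))+|\dot x(t)|\le C(e_j+\mu_j+\delta_j).\tag{4}$$

Let $J_a=\ln y_{j+1,a}-\frac1T\int_0^T\ln x_a\,dt\ge0$. Since $\ln x_a$ has bounded oscillation, $J_a$ is within constant factors of its variance over $[0,T]$. We claim that
$$c\,e_j^2-C(\mu_j+\delta_j)\le\sum_{a\in B}J_a\le C(e_j+\mu_j+\delta_j)^2.\tag{5}$$
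The upper bound follows from (4). For the lower bound we may assume $e_j\ge C_0(\mu_j+\delta_j)$ with $C_0$ large. Choose $a\in B$ with $|\alpha_a(y_j)|=e_j$. By (4), the derivative of $\ln x_a$ has constant sign and modulus at least $e_j/2$ on an initial interval whose length is independent of $j$. So the variance is at least $ce_j^2$.

For $z$ supported in $B$, equation (2) gives
$$D(z,y_{j+1})-D(z,y_j)=-\sum_{a\in B}z_aJ_a+\int_0^T\Big(1-\frac tT\Big)\big(\langle x,\alpha(z)\rangle-\langle z,d\rangle\big)\,dt.\tag{6}$$
Since $\langle x,\alpha(z^\circ)\rangle\le-c\mu(x)$, equations (5) and (6) imply (3).

*Convergence.* Now let $\delta_j$ decay geometrically. By (3), $\sum_j(e_j^2+\mu_j)<\infty$ and the coordinates in $B$ stay bounded away from zero. A limit point $z$ therefore has support $B$ and $e(z)=0$.

By (6), the increments of $D(z,y_j)$ are at most $C(\mu_j+\delta_j)$, which is summable. Since $D(z,y_j)$ tends to zero along a subsequence, $y_j\to z$. By (4), the whole runs converge. For $a\notin B$ it follows that
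$$y_{j+1,a}/y_{j,a}\to\varphi(\alpha_a(z)).\tag{7}$$
As $y_{j,a}\to0$, we have $\alpha_a(z)\le0$. Thus $z$ is an equilibrium.

*Contraction on the support.* Let $E$ be the tangent space of the face with support $B$, with inner product $\langle h,h'\rangle_z=\sum_{a\in B}h_ah'_a/z_a$. Define a linear map $\Lambda$ into $E$ by $\langle\Lambda x,h\rangle_z=h^\top Mx$ for $h\in E$. It is skew-adjoint on $E$, and $\Lambda z=0$. For $x\in X$,
$$(\Lambda x)_a=z_a\Big(\alpha_a(x)-\sum_b(z_b-x_b)\alpha_b(x)\Big),$$
where $b$ ranges over the actions of the same player as $a$.

Put $u=\Lambda x$. As $x\to z$, we have $u_a=z_a\alpha_a(x)+o(e)+O(\mu)$. Consequently $e\le C(|u|+\mu)$ and $\dot x=u+o(e)+O(\mu+\delta_j)$. With $u_j=\Lambda y_j$, estimate (4) yields
$$\dot u=\Lambda u+o(|u_j|)+O(\mu_j+\delta_j).$$
Solving and averaging gives $u_{j+1}=\varphi(\Lambda)u_j+o(|u_j|)+O(\mu_j+\delta_j)$.

The vector $u_j=\Lambda(y_j-z)$ lies within $O(\mu_j)$ of $\Lambda E$. On that subspace $\Lambda$ is skew-adjoint and invertible, so $\varphi(\Lambda)$ has norm less than one. Hence, for some $\theta<1$ and all large $j$,
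$$|u_{j+1}|_z\le\theta|u_j|_z+C(\mu_j+\delta_j).\tag{8}$$

*No ties outside the support.* Suppose that some actions $a\notin B$ have $\alpha_a(z)=0$, and let $\nu_j>0$ be their total probability in $y_j$. By (7), $\nu_{j+1}/\nu_j\to1$, so every geometrically decaying sequence is $o(\nu_j^2)$. This applies to $\delta_j$ and, by (7), to all other coordinates outside $B$.

Thus $\mu_j\le C\nu_j$, and dividing (8) by $\nu_{j+1}$ shows that $e_j\le C\nu_j$. The tied actions do not contribute to $\langle x,\alpha(z)\rangle$, so (5) and (6) give $D(z,y_j)-D(z,y_{j+1})\le C\nu_j^2$. Also $D(z,x)\ge\sum_{a\in B}(z_a-x_a)=\mu(x)$. Therefore
$$\nu_j\le D(z,y_j)\le C\sum_{i\ge j}\nu_i^2.$$
For infinitely many $j$ we have $\nu_j=\max_{i\ge j}\nu_i$, and then $1\le C\sum_{i\ge j}\nu_i$. This contradicts $\sum_i\mu_i<\infty$.

So $\mu_j$ decays geometrically by (7), and $e_j$ does so by (8). Estimate (4) finishes the proof. □

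We use these lemmas through the following observation. If all policies below layer $h$ stay within $\ell_1$-distance $\omega$ of a profile $z$, then the policy at $s\in S_h$ makes a $C\omega$-perturbed run of $G_s(z)$. Here $C$ depends only on $H$ and $R$.

## 3. THE NUMBER OF RUNS

### 3.1 H Runs Suffice

Policy iteration with exact stage-game solutions finishes in $H$ steps [17]. Nash-DE never freezes the values, so a solved layer can drift away again. We prevent this by making later runs much shorter.

THEOREM 1. *Consider a networked zero-sum game of depth $H$ with at most $m$ actions per player and state. For $\tau\ge2$ let $T_h=\tau^{4^{H-h}}$. Then $y_H$ is a $(C\ln\tau/\tau)$-equilibrium, where $C$ depends only on $n,m,H,R$.*

PROOF. Advantages are bounded, so the average of a run of length $T$ retains at least a fraction $1/(1+CT)$ of each initial probability. Thus $\ell\le C\ln\tau$ at the start of each of the $H$ runs.

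Define $z$ by $z_s=(y_h)_s$ for $s\in S_h$. Let $\omega_h$ be the largest distance $\|x_s-z_s\|_1$ over states in layers up to $h$ and over all profiles occurring from $y_h$ through $y_H$. We show by induction that $\omega_h\le C/T_{h+1}$ for $h<H$. Clearly $\omega_0=0$.

From run $h$ onward, a state $s\in S_h$ makes $(C/T_h)$-perturbed runs of $G_s(z)$. Part 1 of Lemma 1 gives
$$\operatorname{gap}(z_s)\le C\ln\tau/T_h.\tag{9}$$
If $h<H$, the remaining runs have total length at most $HT_{h+1}$. Part 2 then gives, throughout those runs,
$$D(z_s,x_s)\le CT_{h+1}\ln\tau/T_h\le C/T_{h+1}^2.$$
Pinsker's inequality completes the induction.

Hence $y_H$ is within $C/\tau$ of $z$ at every state. By (9), each $(y_H)_s$ has gap at most $C\ln\tau/\tau$ in $G_s(y_H)$. □

### 3.2 Fewer Runs Do Not

All payoffs in this subsection are those of player 1 in a two-player zero-sum game. Suppose each player chooses a vector of signs, and the stage payoff $Q$, possibly depending on time, is affine in each player's vector. Then (1) preserves independence of the signs. Their means $\xi_i$ and $\eta_i$ satisfy
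$$\dot\xi_i=(1-\xi_i^2)\frac{\partial Q}{\partial\xi_i},\qquad \dot\eta_i=-(1-\eta_i^2)\frac{\partial Q}{\partial\eta_i}.\tag{10}$$

*Definition 5.* A *clock* with stake $\rho>0$ is the game with payoff $\rho ab$, where $a,b\in\{\pm1\}$, together with a fully mixed starting point. Its *signal* is its value $f(t)=\rho\,\xi(t)\eta(t)$.

Over a period, $\xi$ and $\eta$ have mean zero, because $\rho\eta$ and $-\rho\xi$ are the derivatives of $\operatorname{artanh}\xi$ and $\operatorname{artanh}\eta$. Replacing $(\xi,\eta)$ by $(\eta,-\xi)$ gives a clock with signal $-f$. The next lemma converts oscillating signals into an exactly constant force.

LEMMA 3. *There are four 1-periodic clocks with rational starting points whose signals $f_1,\dots,f_4$ have the following property. Their linear span contains functions $g_1,g_2,g_3$ such that $g_3(0)=0$ and*
$$g_1w-g_2\equiv1,\qquad\text{where }\ \dot w=-(1-w^2)g_3,\quad w(0)=\tfrac{49}{529}.\tag{11}$$

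PROOF. We use the Jacobi functions $\operatorname{sn}$ and $\operatorname{cd}=\operatorname{cn}/\operatorname{dn}$ with modulus $\kappa$ and quarter period $K$ [6]. They satisfy
$$\operatorname{cd}u=\operatorname{sn}(u+K),\qquad \operatorname{sn}(u+2K)=-\operatorname{sn}u,\qquad \operatorname{sn}'=(1-\kappa^2\operatorname{sn}^2)\operatorname{cd}.$$
Hence $\kappa(\operatorname{sn},\operatorname{cd})(u+\rho t)$ is the trajectory of a clock with stake $\rho$. The pair $(\operatorname{sn},\operatorname{cd})$ parametrizes the curve $X^2+Y^2=1+\kappa^2X^2Y^2$ in $[-1,1]^2$. We need two forms of the addition theorem:
$$\operatorname{sn}(u+v)=\frac{\operatorname{sn}u\operatorname{cd}v+\operatorname{sn}v\operatorname{cd}u}{1+\kappa^2\operatorname{sn}u\operatorname{cd}u\operatorname{sn}v\operatorname{cd}v},\tag{12}$$
$$\operatorname{cd}(u-v)\,(\operatorname{sn}u\operatorname{cd}v+\operatorname{sn}v\operatorname{cd}u)=\operatorname{sn}u\operatorname{cd}u+\operatorname{sn}v\operatorname{cd}v.\tag{13}$$
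We also need Landen's transformation. With $\rho=(1+\kappa)/2$, the modulus $\kappa_0=2\sqrt\kappa/(1+\kappa)$ has quarter period $2\rho K$, and
$$\rho\kappa_0^2\operatorname{sn}(\rho t;\kappa_0)\operatorname{cd}(\rho t;\kappa_0)=\kappa\operatorname{sn}(t;\kappa)=:\sigma(t).\tag{14}$$

Take $\kappa=49/529$, so that $\kappa_0=161/289$. By (12) and its shift by a quarter period, the arguments at which $(\operatorname{sn},\operatorname{cd})(\cdot\,;\kappa_0)$ is rational are closed under addition. They include $0$ and $\rho K$, with values $(0,1)$ and $(17/23,17/23)$. They also include an argument $\rho b$ with value $(17/19,17/33)$. This curve and point are taken from [3], and can be checked by substitution.

By (14), the three functions $\sigma(t)$, $\sigma(t+b)$ and $\sigma(t+b+K)$ are signals of clocks with rational starting points. In particular, $\sigma(b)$ and $\sigma(b+K)$ are rational. They are nonzero because $b$ is not a multiple of $K$. The fourth clock has stake 1 and trajectory $(\sigma(t+b),\sigma(t+b+K))$. All four trajectories are $8K$-periodic.

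Put $g_3=\sigma$ and $w(t)=\sigma(t+K)$, which solves the stated differential equation. Formula (13) with $u=t+b$ and $v=b$ reads
$$\frac{\sigma(b+K)\sigma(t+b)+\sigma(b)\sigma(t+b+K)}{\kappa}\,w(t)-\sigma(t+b)\sigma(t+b+K)=\sigma(b)\sigma(b+K).$$
Division by the right side defines $g_1$ and $g_2$. Finally, multiply all stakes by $8K$. This replaces $t$ by $8Kt$, and (11) is preserved if $g_3$ is also multiplied by $8K$. □

THEOREM 2. *For every $H\ge2$ and $\gamma\in(0,1)$ there is a two-player zero-sum game of depth $H$ in which $y_{H-1}$ is not a $\frac12$-equilibrium, for any positive integer lengths $T_1,\dots,T_{H-1}$.*

*For arbitrary real lengths $T_j\ge1$, the same holds in a game that depends on the lengths, but whose size and reward bound depend only on $H$ and $\gamma$.*

PROOF. *States.* Each layer $1\le h<H$ has eight states, one for each clock with signal $\pm f_i$. Layer $H$ has one state, associated with the clock of stake 1 starting at $(\frac12,\frac12)$. A state in layer $h$ contains $m_h$ copies of its clock. We set $m_H=1$ and choose the other $m_h$ below.

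Consider a state whose clock has stake $\rho$ and starting point $(\xi_0,\eta_0)$. For $1\le i\le m_h$, player 1 chooses a main sign $a_i$ and an auxiliary sign $a'_i$. Player 2 likewise chooses $b_i$ and $b'_i$. The reward is $\rho\sum_ia_ib_i$. Initially all signs are independent, the main signs have means $\xi_0,\eta_0$, and the auxiliary signs have mean $w(0)$. This profile is rational, so copying actions makes it uniform.

*Transitions.* From layer 1, play terminates. At a state in layer $h\ge2$, associate with each joint action the function
$$F=\sum_{i=1}^{m_h}\Big[-\rho\eta_0(a_i-\xi_0)(g_1b'_i-g_2)-\rho\xi_0(b_i-\eta_0)(g_1a'_i-g_2)+g_3(b'_i-a'_i)\Big].$$
Write $F=\sum_{l=1}^4c_lf_l$. Play moves to the state of layer $h-1$ with signal $\operatorname{sign}(c_l)f_l$ with probability $|c_l|/(\gamma m_{h-1})$, and otherwise terminates. Choose $m_{H-1},\dots,m_1$ in turn, large enough that these probabilities always sum to at most one.

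*Claim.* A state of layer $h<H$ with signal $f$ has value
$$m_hf(0)\ \text{ in runs before } h,\qquad m_hf(t)\ \text{ in run } h,\qquad 0\ \text{ afterwards}.$$

We use induction on $h$. For $h\ge2$, the claim for layer $h-1$ says that the discounted continuation payoff is $F(0)$ before run $h-1$, is $F(t)$ during that run, and is zero afterwards. For $h=1$ it is always zero, and only the last two cases below occur.

- **Before run $h-1$.** By (11) at $t=0$, and since $g_3(0)=0$, all partial derivatives in (10) vanish. The state is at rest with value $m_h\rho\xi_0\eta_0=m_hf(0)$.

- **During run $h-1$.** Keep the main means at $\xi_0,\eta_0$ and give all auxiliary means the value $w(t)$. The partial derivatives for the main means are $\rho\eta_0(1-g_1w+g_2)=0$ and $\rho\xi_0(1-g_1w+g_2)=0$. For the auxiliary means they are $-g_3$ for player 1 and $g_3$ for player 2. So this path solves (10). Along it the expectation of $F$ is zero, and the value remains $m_hf(0)$. The joint law of the main signs is constant, so averaging preserves it.

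- **During run $h$.** The continuation is zero, so actions differing only in auxiliary signs can be merged. The main signs form $m_h$ independent copies of the clock, with total value $m_hf(t)$.

- **After run $h$.** Since $T_h$ is an integer, every main sign has mean zero in the average. Every action now has payoff zero, whatever the correlations between a player's signs. The state stays at rest with value zero.

This proves the claim. The first two cases also apply to the top state. At $y_{H-1}$ its main means are therefore still $(\frac12,\frac12)$, and all continuation values are zero. Player 2 pays $\frac14$, and would pay $-\frac12$ by choosing $b_1=-1$. She gains $\frac34$.

For real lengths, put $P_h=T_h/\lceil T_h\rceil\in[\frac12,1]$. Divide the stakes in layer $h<H$ by $P_h$, and use the correspondingly rescaled functions $g_i$ in layer $h+1$. Run $h$ again covers whole periods. The starting points are unchanged, and all stakes and coefficients $c_l$ are bounded independently of the lengths. Hence the numbers $m_h$ can be fixed in advance. □

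## 4. RUNS OF CONSTANT LENGTH

We now let all runs have the same length $T$, as in [1].

THEOREM 3. *In every networked zero-sum game of finite depth, for every $T>0$ and every fully mixed starting profile, the runs of Nash-DE converge geometrically, uniformly in $t$, to a Nash equilibrium.*

PROOF. Suppose the policies below layer $h$ converge geometrically to limits $z_{s'}$. These limits determine $G_s(z)$ for $s\in S_h$. The policy at $s$ makes $\delta_j$-perturbed runs of that game, with geometrically decaying $\delta_j$. By Lemma 2 it converges geometrically to an equilibrium $z_s$ of $G_s(z)$. Induction on $h$ completes the proof. □

This also gives an unconditional way to use Nash-DE in any two-player zero-sum discounted game. Apply it to the $H$-step truncation, and use the limiting top-layer policies as stationary policies. The top-layer stage payoffs differ by at most $\delta=\gamma^HR/(1-\gamma)$ from those with the true optimal continuation. Each policy thus guarantees the value up to $2\delta/(1-\gamma)$, and together they form a $4\gamma^HR/(1-\gamma)^2$-equilibrium.

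THEOREM 4. *Fix $T>0$ and a two-player zero-sum discounted game $\Gamma$ with a unique stationary equilibrium $z$. There is a neighborhood $U$ of $z$ with the following property. In every general-sum game $\Gamma'$ whose rewards and transitions are sufficiently close to those of $\Gamma$, Nash-DE converges geometrically to a Nash equilibrium of $\Gamma'$ from every fully mixed start in $U$.*

*If $\Gamma$ has finite depth, this holds from every fully mixed start. The game $\Gamma'$ need not have finite depth.*

PROOF. Each $G_s(z)$ has the unique equilibrium $z_s$ [8], which is therefore the point $z^\circ$ of Section 2.1. The function $e^2+\mu$ vanishes only there. Otherwise the segment from $z_s$ to another zero would contain further equilibria near $z_s$. In particular, $\Lambda$ is invertible on $E$.

The Jacobian of (1) at $z$ is block triangular. Unused actions contribute their negative advantages as eigenvalues. If one player moves within her supports, the values do not change, so their differential vanishes along the face of $z$. On that face the Jacobian is therefore the direct sum of the operators $\Lambda$. All its eigenvalues $\lambda$ are nonzero and satisfy $\operatorname{Re}\lambda\le0$.

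The derivative at $z$ of the map $y_j\mapsto y_{j+1}$ has eigenvalues $\varphi(\lambda)$, all of modulus less than one. In a suitable norm, this map is a contraction of a small ball $U$ for every nearby $\Gamma'$. By the implicit function theorem, system (1) for $\Gamma'$ has a rest point near $z$ on the same face. Its unused actions still have negative advantages, so it is a Nash equilibrium. It is also the fixed point of the contraction.

Now suppose that $\Gamma$ has finite depth, and fix $\omega>0$. On the compact set $\{x_s:D(z_s,x_s)\ge\omega\}$, the function $e^2+\mu$ has a positive minimum. Suppose the perturbation at $s$ is eventually small enough. By (3), $D$ then decreases by a fixed amount per run while it is at least $\omega$, and otherwise increases by at most $\omega$. So eventually $D\le2\omega$ at restarts and, by Lemma 1, $D\le3\omega$ during runs.

The perturbation at $s$ is small when $\Gamma'$ is close to $\Gamma$ and the lower layers are close to $z$. Choose the tolerances from layer $H$ downward, and apply the preceding argument from layer 1 upward. The iterates eventually enter $U$. □

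## 5. A GAME WITH ONE LOOP

Finite depth cannot be dropped from Theorem 3.

THEOREM 5. *For every $\gamma\in(0,1)$ there is $\varepsilon>0$ such that, for every $T>0$, some two-player zero-sum game with one nonterminal state has the following property. No iterate of Nash-DE with length $T$ is an $\varepsilon R$-equilibrium, where $R>0$ is the largest reward.*

We use the return-map method for heteroclinic cycles; see [4, 9].

PROOF. The actions are the residues modulo 3. Action $i+1$ beats action $i$, wins $c_i$ and ends the game, where $(c_0,c_1,c_2)=(6,5,4)$. A tie pays zero. It is replayed with probability $(1-q)/\gamma$, and otherwise ends the game. We will choose $q<1$ close to 1. By symmetry the value is zero, so the unique equilibrium is the fully mixed equilibrium of the underlying matrix game.

*The limiting dynamics.* In *phase $i$*, the winner plays $i+1$ and the loser plays $i$. The *deficit* of another action is the logarithm of the ratio of the played action's probability to its own. Let $p_1,p_4$ be the deficits of the winner's actions $i,i-1$. Let $p_2,p_3$ be those of the loser's actions $i+1,i+2$. The advantages at the pure profile give
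$$(\dot p_1,\dot p_2,\dot p_3,\dot p_4)=(qc_i,\,-qc_i,\,-c_i-c_{i+1},\,c_{i-1}+c_i).\tag{15}$$
A phase starts with $p_4=0$ and ends when $p_3=0$. The players then exchange roles, and the data $p=(p_1,p_2,p_3)$ become
$$L_ip=\big(p_2-qc_i\tau,\ (c_{i-1}+c_i)\tau,\ p_1+qc_i\tau\big),\qquad \tau=\frac{p_3}{c_i+c_{i+1}}.$$
This description is consistent when $p>0$ and $L_ip>0$. For $q=1$, the maps $L_0,L_1,L_2$ give
$$(27,63,33)\mapsto(45,30,45)\mapsto(5,55,70)\mapsto(27,63,33).$$
The characteristic polynomial of $L=L_2L_1L_0$, multiplied by 990, is
$$\chi(\lambda)=990\lambda^3-(3001-736q^2+120q^3)\lambda^2+(2999-734q^2+120q^3)\lambda-990.$$
For $q=1$ it equals $45(\lambda-1)(22\lambda^2-31\lambda+22)$, and in general $\chi(1)=-2(1-q^2)$.

Fix $q$ slightly below 1. Then $L$ has a real eigenvalue $\lambda>1$ and a nonreal pair of modulus $\lambda^{-1/2}$. Its leading eigenvector $p^*$ is positive, as are $L_0p^*$ and $L_1L_0p^*$.

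*Nash-DE follows these dynamics.* Uniformly over fully mixed profiles,
$$\ln y_{j+1,a}-\ln y_{j,a}=\tfrac T2\big(\alpha_a(y_j)+O(T)\big).$$
Count each iteration as $T/2$ units of time. Suppose that an iterate has $0\le p_4\le1$ and large data $p$, whose direction lies in a fixed compact set on which $p>0$ and $L_ip>0$. Let $N$ be a large constant.

While $p_2,p_3\ge N$, the loser is within $O(e^{-N})$ of pure play. Then $p_4$ has the rate in (15), up to $O(e^{-N}+T)$, whatever the winner's mixture. So $p_4$ exceeds $N$ after time $O(N)$.

From then on, all four rates have this accuracy until some deficit falls to $N$. Along the ideal path, $p_1$ and $p_2$ stay above a fixed multiple of $|p|$. Hence the first deficit to fall to $N$ is $p_3$. At that moment $p_1$ and $p_4$ are of order $|p|$, so the winner is nearly pure. Therefore $p_3$ keeps its rate whatever the loser's mixture, and crosses zero after further time $O(N)$.

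At the first iterate with $p_3\le0$, phase $i+1$ begins with new $p_4\in[0,1]$ and data
$$L_ip+O(N)+O(e^{-N}+T)\,|p|.$$
Choose $N$ large, then $T=T_0$ small and $|p|$ large. Three phases then map data near the ray of $p^*$ to $Lp$, with an arbitrarily small relative error $\zeta$. The exchange of players is harmless by symmetry.

*An invariant cone.* Write $p=\beta p^*+u$, with $u$ in the invariant plane of $L$. Use a norm in which $L$ does not expand that plane. Fix a narrow cone $|u|\le\theta\beta$. After three phases,
$$\beta'\ge(\lambda-C\zeta)\beta,\qquad |u'|\le(\theta+C\zeta)\beta.$$
For small $\zeta$ we have $\beta'>\beta$ and $|u'|\le\theta\beta'$.

Thus the phases repeat forever from a nonempty open set of starting profiles. Every iterate gives some action probability at most $e^{-N}$. For large $N$, such profiles form a compact set without an equilibrium, so for some $\varepsilon_0>0$ none of them is an $\varepsilon_0$-equilibrium.

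Choose a rational start in the open set and make it uniform by copying actions. For a given length $T$, multiply the rewards by $T_0/T$. The iterates are unchanged, and the theorem holds with $\varepsilon=\varepsilon_0/6$. □

## 6. DISCUSSION

The approximation theorem of [1] assumes that values and policies have small covariances during a run. Longer runs do not ensure this. In Theorem 2, signals have mean zero, so (11) makes the covariance of $g_1$ and $w$ equal to 1 for every integer length. Restarts do ensure it in networked zero-sum games of finite depth, since by Theorem 3 the runs shrink geometrically to a point. Theorem 4 gives the same conclusion near the unique equilibrium of any two-player zero-sum discounted game.

The results have several limits. The lengths in Theorem 1 are doubly exponential in $H$, and the games in Theorem 2 are specially tuned and have many actions. Theorem 3 improves the dependence on $\varepsilon$ in [12] from nearly linear in $1/\varepsilon$ to logarithmic, but it concerns continuous time and its constants depend on the game. In Theorem 5 the scale of the rewards depends on $T$. We do not know whether every two-player zero-sum discounted game is solved by some choice of lengths adapted to it.

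## 7. CONCLUSION

A restart from the time average acts as one step of backward induction. For zero-sum games of depth $H$, exactly $H$ runs are needed in the worst case. Repeating runs of any constant length gives geometric convergence in all finite-horizon networked zero-sum games and on an open set of general-sum games. Once play can return to a state, convergence can fail even in a zero-sum game.
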